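# THE PROPER BAYESIAN BOOTSTRAP AND THE DIRICHLET PROCESS: AN ELEMENTARY PROOF OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muliere and Secchi (1996) approximate a Dirichlet process on the real line, with parameter $wG_0$, by replacing $G_0$ with the empirical distribution of $m$ independent draws from it. They prove that, for fixed $w$ and $G_0$, quantiles and integrals of bounded $G_0$-continuous functions converge in distribution as $m\to\infty$. We derive both results from one inequality, whose proof needs only the gamma representation of the Dirichlet distribution and a beta moment. The argument covers every $G_0$-integrable function, and it couples the two processes with expected total variation distance at most $w/(m+w)$.

*Key words and phrases:* Bayesian bootstrap, coupling, Dirichlet process, Dirichlet-multinomial process.

## 1. Introduction

The resampling plan of Muliere and Secchi (1996), later called the proper Bayesian bootstrap, adds prior information to the plans of Efron (1979) and Rubin (1981). It replaces a Dirichlet process $G$ with a random distribution $G_m^*$ having at most $m$ atoms. The result which justifies the plan is that quantiles of $G_m^*$, and integrals of bounded functions continuous almost everywhere for the base measure, converge in distribution to those of $G$. This is the content of their Theorems 3.1 and 3.2, and our aim is to prove it more simply.

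The original proof uses the Glivenko–Cantelli theorem and, for integrals, a convergence theorem of Hannum *et al.* (1981). Muliere and Secchi (2003) treat weak convergence of the processes themselves. Ishwaran and Zarepour (2002), building on the Poisson–Dirichlet limit of Kingman (1975), cover all integrable functions; see also Ghosal and van der Vaart (2017, Section 4.3). Error bounds in distances of Wasserstein type are given by Catalano and Lavenant (2024). The most elementary argument we know, outlined in Hjort (2003, Section 2.2), combines the law of large numbers with the continuity of Dirichlet distributions in their parameters. It gives the finite-dimensional distributions quickly, but integrals then require transforms, or a second approximation and an interchange of limits.

None of these tools is needed. We write $G$ as a mixture of $m$ independent Dirichlet processes and replace each component by one observation drawn from it. The outcome has exactly the law of $G_m^*$, and the triangle inequality bounds the error on any set. The bound is at most a multiple of the base measure of the set, so it passes to functions by integration. The ingredients are classical and are credited where they appear. We do not know of an earlier use of this coupling to prove the theorems.

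Section 2 compares a Dirichlet process with one observation from it. For completeness it also contains the other theorem of Muliere and Secchi (1996), which is not used afterwards. Section 3 gives the coupling and the convergence theorems, and Section 4 illustrates the size of the error.

Throughout, a distribution function on $\Re$ is identified with its probability measure, and $\delta_x$ is the point mass at $x$. We use two textbook facts.

(A) Let $V_1,\dots,V_r$ be independent, with $V_j$ distributed as Gamma$(\alpha_j,1)$, where $\alpha_j\ge0$ and $\sum_j\alpha_j>0$; shape $0$ means the constant $0$. Then $S=\sum_jV_j$ is Gamma$(\sum_j\alpha_j,1)$ and is independent of $(V_1/S,\dots,V_r/S)$. The law of this vector is, by definition, Dirichlet$(\alpha_1,\dots,\alpha_r)$.

(B) If $Z$ is Beta$(ap,a(1-p))$, with $a>0$ and $0\le p\le1$, then
$$E[Z]=p,\qquad E[Z(1-Z)]=\frac{a}{1+a}\,p(1-p).$$
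For $p=0$ or $1$ it is understood that $Z=p$.

Given a finite nonzero measure $\alpha$, a random distribution $H$ is a Dirichlet process $\mathcal D(\alpha)$ if $(H(B_1),\dots,H(B_r))$ is Dirichlet$(\alpha(B_1),\dots,\alpha(B_r))$ for every finite Borel partition $B_1,\dots,B_r$ of $\Re$ (Ferguson (1973)).

## 2. Random distributions and point masses

A Dirichlet process whose parameter has small total mass is close to a random point mass (Ferguson (1974), Sethuraman and Tiwari (1982)). We need this fact in the following form.

LEMMA 2.1. *Let $a>0$ and let $G_0$ be a distribution function. Suppose that $H$ is $\mathcal D(aG_0)$ and that, given $H$, the variable $X$ has distribution $H$. Then $X$ has marginal distribution $G_0$ and, for every Borel set $B$,*
$$E|\delta_X(B)-H(B)|=\frac{2a}{1+a}\,G_0(B)[1-G_0(B)].$$

PROOF. Put $Z=H(B)$, so that (B) applies with $p=G_0(B)$. First, $P[X\in B]=E[Z]=G_0(B)$. Next, given $H$, the quantity $|\delta_X(B)-Z|$ equals $1-Z$ with probability $Z$ and equals $Z$ with probability $1-Z$. Its expectation is therefore $2E[Z(1-Z)]$. □

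Exact point masses are the subject of Theorem 2.1 of Muliere and Secchi (1996). The proof below is a condensed form of theirs.

THEOREM 2.1. *Let $X_1,X_2,\dots$ be conditionally i.i.d. with random distribution $F$, and let $F_n$ be the empirical distribution of $X_1,\dots,X_n$. The conditional law of $F(B)$ given $X_1,\dots,X_n$ equals Efron's $n^{-1}\mathrm{Binomial}(n,F_n(B))$ or Rubin's $\mathrm{Beta}(nF_n(B),n[1-F_n(B)])$, for every $n$ and every Borel set $B$, if and only if $F$ is almost surely a point mass.*

PROOF. Both laws reduce to the point mass at $F_n(B)$ when $F_n(B)\in\{0,1\}$.

*Sufficiency.* If $F$ is a point mass, then $F(B)=F_n(B)\in\{0,1\}$ almost surely.

*Necessity.* The case $n=1$ gives, almost surely, $F(t)=F_1(t)$ for all rational $t$. By right continuity, $F=F_1=\delta_{X_1}$. □

## 3. A coupling for the bootstrap

Fix $w>0$ and a distribution function $G_0$, and let $G$ be $\mathcal D(wG_0)$. Let $F_m^*$ be the empirical distribution of an i.i.d. sample $X_1^*,\dots,X_m^*$ from $G_0$. The bootstrap process $G_m^*$ is defined by requiring its conditional law, given $F_m^*$, to be $\mathcal D(wF_m^*)$. In applications $G$ is the posterior obtained from a prior $\mathcal D(kF_0)$ and $n$ observations, so that $w=k+n$ and $wG_0=kF_0+nF_n$. The functionals of interest are
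$$\phi_q(F)=\inf\{t:F(t)\ge q\}\quad(0<q<1),\qquad \phi_h(F)=\int h\,dF.$$

We begin with a classical mixing property, whose two-term version appears, for instance, in Sethuraman (1994).

LEMMA 3.1. *Let $a>0$ and let $P_1,\dots,P_m$ be distribution functions. Suppose that $H_1,\dots,H_m$ and $W=(W_1,\dots,W_m)$ are independent, that $H_i$ is $\mathcal D(aP_i)$, and that $W$ is* Dirichlet$(a,\dots,a)$*. Then $\sum_iW_iH_i$ is $\mathcal D(a\sum_iP_i)$.*

PROOF. Given a Borel partition $B_1,\dots,B_r$, form a table of independent variables $V_{ij}$ with distributions Gamma$(aP_i(B_j),1)$. Call its row sums $S_i$ and its total $S$. By (A), applied to each row, the family $(W_i,H_i(B_j))_{i,j}$ has the same joint law as $(S_i/S,\,V_{ij}/S_i)_{i,j}$. Hence $(\sum_iW_iH_i(B_j))_j$ has the law of $(\sum_iV_{ij}/S)_j$. The column sums are independent with distributions Gamma$(a\sum_iP_i(B_j),1)$, so this is the required Dirichlet law. □

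The two processes can now be built together.

LEMMA 3.2. *For every $m\ge1$, the processes $G$ and $G_m^*$ can be defined on one probability space so that, for every Borel set $B$,*
$$E|G_m^*(B)-G(B)|\le\frac{2w}{m+w}\,G_0(B).\tag{3.1}$$

PROOF. Put $a=w/m$. Take $m$ independent copies $(H_i,X_i^*)$ of the pair in Lemma 2.1 and, independently of them, a Dirichlet$(a,\dots,a)$ vector $W$. Set
$$G=\sum_{i=1}^mW_iH_i,\qquad G_m^*=\sum_{i=1}^mW_i\delta_{X_i^*}.\tag{3.2}$$

By Lemma 3.1, $G$ is $\mathcal D(wG_0)$. The $X_i^*$ are i.i.d. with distribution $G_0$, and a fixed point mass $\delta_x$ is a process $\mathcal D(a\delta_x)$. So the same lemma, applied conditionally on the $X_i^*$, shows that $G_m^*$ has conditional law $\mathcal D(a\sum_i\delta_{X_i^*})=\mathcal D(wF_m^*)$. Both processes thus have the required laws.

Finally, by the triangle inequality, independence and Lemma 2.1,
$$E|G_m^*(B)-G(B)|\le\sum_{i=1}^mE[W_i]\;E|\delta_{X_i^*}(B)-H_i(B)|\le\frac{2a}{1+a}\,G_0(B),$$
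and $a/(1+a)=w/(m+w)$. □

From now on we use the versions (3.2). The construction depends on $m$, but the law of $G$ does not. Therefore, if $E|\phi(G_m^*)-\phi(G)|\to0$ for a real functional $\phi$, then $\phi(G_m^*)$ converges in distribution to $\phi(G)$, as one sees by testing against bounded Lipschitz functions. The next two theorems carry the same numbers as in Muliere and Secchi (1996).

THEOREM 3.1. *For $0<q<1$, $\phi_q(G_m^*)$ converges in distribution to $\phi_q(G)$ as $m\to\infty$. In fact the distribution functions converge at every point.*

PROOF. Fix any $t\in\Re$. By (3.1), $G_m^*(t)$ converges in distribution to $G(t)$. This limit has a beta density or is the constant $0$ or $1$, so it has no atom at $q$. Hence
$$P[\phi_q(G_m^*)\le t]=P[G_m^*(t)\ge q]\longrightarrow P[G(t)\ge q]=P[\phi_q(G)\le t].\qquad\square$$

THEOREM 3.2. *If $h$ is a Borel function with $\int|h|\,dG_0<\infty$, then*
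$$E|\phi_h(G_m^*)-\phi_h(G)|\le\frac{2w}{m+w}\int|h|\,dG_0.$$
*In particular, $\phi_h(G_m^*)$ converges in distribution to $\phi_h(G)$ as $m\to\infty$.*

PROOF. By treating positive and negative parts separately, we may assume $h\ge0$. Both processes have mean $G_0$, so both integrals are almost surely finite. With $B_s=\{x:h(x)>s\}$, we have $\phi_h(F)=\int_0^\infty F(B_s)\,ds$ for every distribution $F$. Integrating (3.1) gives
$$E|\phi_h(G_m^*)-\phi_h(G)|\le\frac{2w}{m+w}\int_0^\infty G_0(B_s)\,ds=\frac{2w}{m+w}\int h\,dG_0.\qquad\square$$

This includes the bounded $G_0$-continuous functions of the original statement. If such a function is not Borel, setting it to zero on its discontinuity set makes it Borel. That set is $G_0$-null, hence almost surely null for $G$ and $G_m^*$.

The proof of the two theorems is complete. Summing (3.1), instead of integrating it, gives convergence of the whole process. Write $\|F-F'\|=\sup_B|F(B)-F'(B)|$, the supremum being over Borel sets.

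COROLLARY 3.1. *We have $E\|G_m^*-G\|\le w/(m+w)$. In particular, the law of $G_m^*$ converges weakly to that of $G$, on the space of distribution functions with the topology of weak convergence.*

PROOF. Take successively finer finite partitions $\Pi_r$ of $\Re$ which together generate the Borel sets. The variables
$$\tfrac12\sum_{B\in\Pi_r}|G_m^*(B)-G(B)|$$
increase to $\|G_m^*-G\|$, and by (3.1) each has expectation at most $w/(m+w)$. Monotone convergence gives the bound. Weak convergence follows because $\|G_m^*-G\|$ dominates the Lévy distance between $G_m^*$ and $G$. □

*Remark* 3.1. In (3.2), $G$ is the conditional expectation of $G_m^*$ given $W$ and $H_1,\dots,H_m$. The construction is thus closely related to Pitman's (2018, Section 4) treatment of randomly weighted averages through conditional expectations, refinements and composition.

## 4. Numerical illustration

A variance computation shows that the order $1/m$ in (3.1) is the right one. Let $h$ be bounded and Borel, with variance $\sigma^2$ under $G_0$. By (B), $\sum_iE[W_i^2]=(1+w/m)/(1+w)$. Conditioning on $W$ in (3.2) therefore gives
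$$\operatorname{Var}\phi_h(G_m^*)=\Big(1+\frac wm\Big)\frac{\sigma^2}{1+w}=\Big(1+\frac wm\Big)\operatorname{Var}\phi_h(G).\tag{4.1}$$
The second equality follows from the first by letting $m\to\infty$ and using Theorem 3.2.

Now take $h$ to be the indicator of $B$. The variables $G_m^*(B)$ and $G(B)$ have the same mean, and $x\mapsto(x-1/2)^2$ has Lipschitz constant $1$ on $[0,1]$. Hence every coupling satisfies
$$E|G_m^*(B)-G(B)|\ge\operatorname{Var}G_m^*(B)-\operatorname{Var}G(B)=\frac{w\,G_0(B)[1-G_0(B)]}{m(1+w)}.$$
For fixed $w$ and $0<G_0(B)<1$, no coupling improves on the order $1/m$.

*Example* 4.1. The first experiment of Muliere and Secchi (1996) concerns the mean of a random distribution on $[0,1]$, with $n=2$ and $m=300$. For their three positive prior weights $k$, Table 1 gives the bound of Corollary 3.1. It also gives the ratio, computed from (4.1), of the bootstrap standard deviation of the mean to its exact posterior standard deviation.

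Table 1. Accuracy of the approximation for $n=2$ and $m=300$.

| $k$ | $w=k+n$ | Bound $w/(m+w)$ | Ratio $\sqrt{1+w/m}$ |
|---|---|---|---|
| 1 | 3 | 0.0099 | 1.005 |
| 2 | 4 | 0.0132 | 1.007 |
| 100 | 102 | 0.2537 | 1.158 |

For $k=100$ the bootstrap overstates the posterior standard deviation by about 16%. The resample size $m$ should therefore be large compared with $k+n$.
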